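# Conditionally Valid Credal Pseudo-Labeling: Label Complexity and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credal self-training supervises a model with sets of distributions that are meant to contain the true conditional label distribution. This property is conditional validity. Conformal calibration does not provide it, and no informative method can guarantee it without assumptions. We determine its cost under the one assumption behind consistency regularization: the truth changes little, on average, under data augmentation. For every instance distribution and every augmentation scheme, the smallest error attainable with $n$ calibration labels equals an explicit combinatorial quantity, up to a factor $O(\log n)$ that cannot be removed. No expansion is assumed, and the constants depend neither on the instance space nor on the number of classes. As a consequence, validating correct pseudo-labels always takes at most about the square root of the number of labels needed to learn them. A polynomial-time version loses a factor logarithmic in the size of the instance space. Under the Small-Set Expansion Hypothesis, every polynomial-time method has constant error on some problems whose optimal error is $O(n^{-1/2})$.

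## 1 Introduction

Much of modern semi-supervised learning combines two ingredients. A model labels the unlabeled data, and it is trained to reproduce these labels on augmented views of the same data (Sohn et al., 2020). Since the supervision comes from the model, its mistakes can be reinforced. This is known as confirmation bias.

Credal pseudo-labels offer a more cautious form of supervision (Lienen and Hüllermeier, 2021). Each instance receives a set of distributions, and the learner is penalized only for leaving that set. Lienen, Demir and Hüllermeier (2023) construct the sets from conformal p-values. They argue that the resulting validity protects the learner when the *expansion* assumption, on which the theory of consistency regularization rests, is violated. They also pose the problem of making validity conditional on the instance.

The second issue is central to the first. A credal label contains the truth exactly when it is conditionally valid, and marginally valid labels can exclude the truth on most instances (Section 3.2). However, informative conditional guarantees are impossible without assumptions (Vovk, 2013; Lei and Wasserman, 2014).

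Consistency regularization already makes an assumption, namely that augmentations rarely change the truth. We ask how much conditional validity this assumption buys, and answer the question for every augmentation scheme.

- **The optimal rate.** Up to a factor $O(\log n)$, the minimax error is the largest weighted mass that can be cut cheaply into statistically invisible pieces (Theorem 1).
- **A square-root law.** If $n$ labels validate a correct model to accuracy $\varepsilon$, learning to that accuracy takes about $n^2\varepsilon^2$ labels or more, where $\varepsilon$ is the optimal validation rate (Corollary 2).
- **A method.** A label-free random clustering, followed by a comparison of residuals within clusters, gives a certificate that adapts to the error of the model (Theorems 3 and 4).
- **A computational gap.** A polynomial-time method loses a logarithm of the size of the instance space. If the loss is measured in terms of $n$ alone, then under the Small-Set Expansion Hypothesis nothing beats the trivial factor $\sqrt n$ (Theorem 6).

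## 2 Related Work

The limits of distribution-free conditional inference are studied by Vovk (2013), Lei and Wasserman (2014), Barber (2020) and Barber et al. (2021). Positive results relax the guarantee to a prescribed family of reweightings or localize it with a prescribed kernel (Gibbs et al., 2025; Hore and Barber, 2025). Huang (2026) combines conformal prediction with approximate invariance. On the credal side, Cella and Martin (2022) develop the possibilistic reading of p-values. Javanmardi et al. (2024) cover the true distribution using distribution-valued labels, and Wang and Chau (2026) assume conditional coverage to derive risk bounds for credal supervision.

The closest results concern particular geometries. Lee and Barber (2021) show that repeated instances permit inference on a discrete space of effective size below $n^2$. Minimax goodness-of-fit rates are known for Euclidean smoothness classes (Ingster and Suslina, 2003). Rates for individual null distributions are known for multinomials (Valiant and Valiant, 2017) and Lipschitz densities (Balakrishnan and Wasserman, 2019). Our pair statistic, its weights and our random-sign lower bound follow this literature. The new step is to show that an arbitrary augmentation scheme admits bins that match the lower bound, with a loss independent of its dimension.

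Theories of learning from multiple views bound the classification error under expansion (Balcan et al., 2004; Wei et al., 2021), higher-order conductance (HaoChen et al., 2021), or assumptions on the components of the augmentation graph (Oberman, 2026). They do not address conditional validity.

Our clustering argument uses several tools from approximation algorithms: repeated hashing (Indyk and Motwani, 1998; Chlamtac et al., 2006), random partitions at a varying scale (Calinescu et al., 2004), greedy filtering of centers (Charikar et al., 2002), and a minimax argument in the style of Alon et al. (1995).

## 3 Conditionally Valid Credal Pseudo-Labeling

This section defines the calibration problem and states its solution. The instance space $\mathcal X$ is finite but arbitrarily large, with distribution $\mu$. There are $K\ge2$ classes, forming the set $\mathcal Y$, and $p^*_x$ is the true label distribution at $x$. The calibration sample consists of $n\ge2$ independent pairs with $X_i\sim\mu$ and $Y_i\sim p^*_{X_i}$. We write $\mathrm{TV}$ for total variation distance and $C$ for absolute constants.

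### 3.1 Credal Pseudo-Labels

A possibility distribution is a map $\pi:\mathcal Y\to[0,1]$ with maximum one. Its credal set $\mathcal Q_\pi$ consists of all $p$ with $p(E)\le\max_{y\in E}\pi(y)$ for every nonempty $E\subseteq\mathcal Y$. Define
$$\Delta(p,\pi)=\max_{\delta\in[0,1]}\big[\,p(\{y:\pi(y)\le\delta\})-\delta\,\big]\ \ge 0 .$$
This is the largest undercoverage of the prediction sets $\{\pi>\delta\}$. Every $E$ lies in $\{\pi\le\max_E\pi\}$, so $p\in\mathcal Q_\pi$ if and only if $\Delta(p,\pi)=0$.

A *labeling* assigns a possibility distribution $\pi_x$ to each instance. Its conditional invalidity and its size are
$$\mathrm{Inv}(\pi,p)=\int\Delta(p_x,\pi_x)\,d\mu,\qquad \mathrm{Size}(\pi)=\int\sum_y\pi_x(y)\,d\mu .$$

We are given a *teacher* $\hat p$, that is, a probabilistic classifier trained independently of the calibration sample. Sort the classes by increasing $\hat p_x$, breaking ties arbitrarily, and let $\hat\pi_x$ be the cumulative sums. This is the smallest labeling whose credal sets contain $\hat p$ (cf. Dubois et al., 2004). It is the ideal output when the teacher is correct.

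### 3.2 Marginal Validity Does Not Protect the Learner

Under the optimistic superset loss, a prediction $\tilde p$ is trained toward the target $p^r=\arg\min_{p\in\mathcal Q_{\pi_x}}D_{KL}(p\|\tilde p)$. If $p^*_x\in\mathcal Q_{\pi_x}$, the inequality of Csiszár (1975) gives
$$D_{KL}(p_x^*\|p^r)+D_{KL}(p^r\|\tilde p)\le D_{KL}(p_x^*\|\tilde p).$$
The target is then at least as good as the prediction, whatever the prediction is. If $p^*_x\notin\mathcal Q_{\pi_x}$, a perfect prediction is pushed away from the truth. Conditional validity is thus necessary and sufficient for the targets never to mislead.

Conformal labels can violate it even with a perfect teacher and unlimited calibration data. Take two classes, and let the probability $u$ of the less likely one be uniform on $(0,1/2)$. For both non-conformity scores of Lienen et al. (2023), a class of probability $v$ has limiting p-value $\Pr(p^*_X(Y)\le v)=v^2$. After normalization, the less likely class has possibility $u^2/(1-u)^2$. This is below $u$ whenever $u<(3-\sqrt5)/2$, so the truth is excluded on about 76% of the instances.

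### 3.3 Calibration under Consistency

An *augmentation scheme* is any distribution $W$ over nonempty sets $V\subseteq\mathcal X$ of views. A map $x\mapsto p_x$ is *$\alpha$-consistent* if
$$\mathbb E_{V\sim W}\min\{1,\mathrm{osc}_p(V)\}\le\alpha,\qquad \mathrm{osc}_p(V)=\tfrac12\sum_y\Big(\max_{x\in V}p_x(y)-\min_{x\in V}p_x(y)\Big).$$
For two views, such as a weak and a strong augmentation, $\mathrm{osc}_p$ is their total variation distance. For deterministic labels, the condition bounds the probability that the views disagree, as in Wei et al. (2021).

A *calibrator* knows $\mu,W,\alpha$ and $\hat p$, observes the calibration sample, and returns a labeling $\pi$. It may be randomized. We call it

- **$\varepsilon$-valid** if $\Pr(\mathrm{Inv}(\pi,p^*)\le\varepsilon)\ge0.9$ for every $\alpha$-consistent $p^*$;
- **$\varepsilon$-efficient** if $\Pr(\mathrm{Size}(\pi)\le\mathrm{Size}(\hat\pi)+\varepsilon)\ge0.9$ when $p^*=\hat p$.

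Let $R_n(\alpha)$ be the infimum of all $\varepsilon$ such that every $\alpha$-consistent teacher has a calibrator with both properties. Demanding efficiency only for a correct teacher makes the lower bound stronger. Section 4 also treats imperfect teachers.

A *weighted partition* is a partition $\mathcal B$ of $\mathcal X$ with weights $h_B\in[0,1]$. Write $h(x)$ for the weight of the piece containing $x$. The partition *splits* $V$ if $V$ meets more than one piece. Put
$$\mathrm{cut}(\mathcal B,h)=\mathbb E_{V\sim W}\Big[\mathbf 1\{\mathcal B\text{ splits }V\}\max_{x\in V}h(x)\Big],$$
and define the *fragmentation modulus*
$$\Psi_n(\alpha)=\max\Big\{\sum_B h_B\,\mu(B)\ :\ \mathrm{cut}(\mathcal B,h)\le\alpha,\ \ \sum_B h_B^4\,\mu(B)^2\le n^{-2}\Big\}.\tag{1}$$
Think of moving the truth on each piece by $h_B$ in a random direction. The first constraint keeps it consistent, and the second hides the change from $n$ labels. The trivial partition shows that $n^{-1/2}\le\Psi_n(\alpha)\le1$.

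**Theorem 1 (Optimal rate).** For all $\mathcal X,\mu,W,K,n$ and $\alpha\ge0$,
$$\frac{\Psi_n(\alpha)}{360}\ \le\ R_n(\alpha)\ \le\ C\log n\cdot\Psi_n(\alpha).$$
For every $n$, there is a problem with $R_n(\alpha)\ge C^{-1}\log n\cdot\Psi_n(\alpha)$.

Independent perturbations of disjoint pieces are therefore the only obstruction to conditional validity, up to the logarithm. This allows a comparison of validation with learning on every scheme.

**Corollary 2 (Square-root law).** Let $\varepsilon=\Psi_n(\alpha)$, so that $n$ labels suffice for validation with error $C\varepsilon\log n$. Every estimator $\tilde p$ based on $m\le n^2\varepsilon^2/4$ labels has $\mathbb E\int\mathrm{TV}(\tilde p_x,p^*_x)\,d\mu\ge\varepsilon/30$ for some $\alpha$-consistent $p^*$.

## 4 Validating Credal Pseudo-Labels

We now describe the method behind the upper bound. All proofs are in the appendix.

### 4.1 Overview

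Two labels of the same instance would reveal a wrong teacher, because their residuals would be correlated. We imitate repeated instances by clustering.

Let $\nu$ be a distribution over partitions $\mathcal A$ of $\mathcal X$, whose cells we call clusters. Clusters of zero mass are ignored. Draw $\mathcal A\sim\nu$ and $X\sim\mu$, and then draw $X'$ from $\mu$ conditioned on the cluster $A(X)$ of $X$. Note that $X'\sim\mu$. The *bias* and the *noise level* of $\nu$ are
$$b_\nu(p)=\mathbb E\,\mathrm{TV}(p_X,p_{X'}),\qquad \sigma_\nu=\max_{\mathcal A\in\operatorname{supp}\nu}\frac{S(\mathcal A)^{3/4}}{\sqrt n},\qquad\text{where } S(\mathcal A)=\sum_{A\in\mathcal A}\mu(A)^{2/3}.$$

**Algorithm 1: Certificate of conditional validity**

*Input:* a teacher $\hat p$, a labeling $\pi$, a random clustering $\nu$, a number $\bar b$ and a level $\beta\in(0,1)$, all independent of the calibration sample.

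1. Let $J=\lceil\log_2n\rceil$. At instance $x$, put class $y$ in bin $\max\{1,\lceil2^J\pi_x(y)\rceil\}$. Let $\kappa_x(y,y')$ be the fraction of the $J+1$ dyadic partitions of $\{1,\dots,2^J\}$ in which the bins of $y$ and $y'$ share a block.
2. For $A\in\mathcal A$, let $\kappa_A=\mathbb E[\kappa_X\mid X\in A]$ and $c_A=\min\{1,S(\mathcal A)\mu(A)^{1/3}\}$.
3. With residuals $\xi_i=e_{Y_i}-\hat p_{X_i}$, where $e_y$ is the unit vector of class $y$, compute
$$U=\binom n2^{-1}\sum_{i<j}\mathbb E_{\mathcal A\sim\nu}\sum_{A\in\mathcal A}\frac{c_A}{\mu(A)}\,\mathbf 1\{X_i,X_j\in A\}\ \xi_i^\top\kappa_A\,\xi_j .$$
4. Return $\hat\tau=\bar b+b_\nu(\hat p)+(J+1)\sqrt{(4U+32\sigma_\nu^2/\beta)_+}+1/n$.

**Theorem 3 (Certificate).** Suppose $b_\nu(p^*)\le\bar b$, and let $\mathrm{err}^2=\int\mathrm{TV}(p^*_x,\hat p_x)^2d\mu$. With probability at least $1-\beta$,
$$|\mathrm{Inv}(\pi,p^*)-\mathrm{Inv}(\pi,\hat p)|\ \le\ \hat\tau\ \le\ 2\bar b+C\log n\,\big(\sigma_\nu/\sqrt\beta+\mathrm{err}\big).$$

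The quantity $\mathrm{Inv}(\pi,\hat p)$ requires no labels. We thus obtain a confidence interval for the conditional invalidity of any given labeling, including conformal labels built on other data.

For $\pi=\hat\pi$, the theorem gives $\mathrm{Inv}(\hat\pi,p^*)\le\hat\tau$. By Markov's inequality, the credal sets of $\min\{1,\hat\pi+\hat\tau/\eta\}$ then contain the truth on a fraction $1-\eta$ of the instances.

### 4.2 Clustering without Expansion

The main step is that one random clustering serves all consistent truths at once.

**Theorem 4 (Clustering).** For all $\mu,W,\alpha$ and $n$, there is a random clustering $\nu$ with $\sigma_\nu\le20\,\Psi_n(\alpha)$ and
$$b_\nu(p)\le288\ln n\cdot\Psi_n(\alpha)\qquad\text{for every $\alpha$-consistent }p.$$

So far, $\mu$ and $W$ are known. Given a model class, unlabeled samples suffice, in the spirit of Balcan and Blum (2010). The size of the class does not affect the number of labels.

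**Proposition 5 (Unlabeled samples).** Let $\alpha>0$, and let $p^*$ be an $\alpha$-consistent member of a known finite class $\mathcal F$. Given $Cn(n+\log|\mathcal F|)$ unlabeled instances and $C\alpha^{-1}\log(2|\mathcal F|)$ view sets in place of $\mu$ and $W$, one can compute $\hat\tau$ such that, with probability at least $0.9$,
$$|\mathrm{Inv}(\pi,p^*)-\mathrm{Inv}(\pi,\hat p)|\le\hat\tau\le C\log n\,(\Psi_n(\alpha)+\mathrm{err}).$$

### 4.3 The Computational Price of Validity

Marginal validity requires only sorting scores. Conditional validity also requires recognizing whether the augmentations support a guarantee. In the next theorem, $\mu$, $W$ and $\hat p$ are listed explicitly as input.

The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) states that, for each $\eta>0$, there is a $\delta>0$ for which it is NP-hard to distinguish two kinds of graphs. In the first, some set of volume $\delta$ has edge expansion at most $\eta$. In the second, all such sets have edge expansion at least $1-\eta$.

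**Theorem 6 (Complexity).**

(a) There is a polynomial-time calibrator that, given $\varepsilon$, is $\varepsilon$-valid on every problem. It is $\varepsilon$-efficient for every $\alpha$-consistent teacher whenever $\varepsilon\ge C\log(n|\mathcal X|)\,\Psi_n(\alpha)$.

(b) Assume the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix a sufficiently large $n$, two classes, the uniform teacher and $\alpha=2/n$. No randomized polynomial-time calibrator is $\frac1{400}$-valid on all problems and $\frac1{400}$-efficient on all problems with $R_n(\alpha)\le32/\sqrt n$.

## 5 Examples

We evaluate the modulus in three settings. By Hölder's inequality, any $k$ pieces of a partition that is feasible in (1) contribute at most
$$\sum h_B\mu(B)\le\Big(\sum h_B^4\mu(B)^2\Big)^{1/4}\Big(\sum\mu(B)^{2/3}\Big)^{3/4}\le k^{1/4}/\sqrt n.\tag2$$
For schemes with two views, let $\partial B$ be the probability that exactly one view lies in $B$. Then $\sum_Bh_B\,\partial B\le2\,\mathrm{cut}(\mathcal B,h)$.

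**Exact invariance.** Let $\alpha=0$, and let the view sets form $k$ connected components of equal mass. Pieces of positive weight are unions of components, so $\Psi_n=\min\{1,k^{1/4}/\sqrt n\}$. Without augmentation, and with $k\to\infty$, this gives the impossibility of informative conditional validity. For finite $k$, it gives the threshold $n\asymp\sqrt k$ found by Lee and Barber (2021).

**Few sparse cuts.** Suppose that among any $k+1$ disjoint sets, one has $\partial B\ge\rho\,\mu(B)$. At most $k$ pieces violate this inequality, so
$$\Psi_n(\alpha)\le k^{1/4}/\sqrt n+2\alpha/\rho.\tag3$$
The classes may be imbalanced, overlapping and disconnected.

**Grids.** Take the uniform distribution on $\{1,\dots,m\}^D$, with $D$ fixed and $m\ge n$. Let $V$ be a random edge and $\alpha=1/m$. Grid isoperimetry (Bollobás and Leader, 1991) allows $\rho\asymp k^{1/D}/m$ in (3), and a partition into about $k$ cubes matches the optimized bound. Hence $\Psi_n\asymp n^{-2/(D+4)}$, the classical testing rate for smoothness one.

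## 6 Conclusion

Conditional validity is the property that keeps credal targets from misleading the learner. Under consistency alone, its cost is governed by the fragmentation modulus on every augmentation scheme. It needs far fewer labels than learning, but the optimal guarantee is hard to compute under the Small-Set Expansion Hypothesis.

The bound $\alpha$ must be supplied. This is unavoidable, since validity for all $\alpha$ is the distribution-free case $\alpha=1$. Two questions remain open. Our rate is a worst case over teachers, and confident teachers should be cheaper to validate. Our guarantee also concerns one round of labeling, and does not describe the subsequent training dynamics.

## Appendix A. Theoretical Results

Throughout, $\Psi=\Psi_n(\alpha)$.

### A.1 Proof of Theorem 3

Write $f_x=p^*_x-\hat p_x$, $\bar f_A=\mathbb E[f_X\mid X\in A]$ and $\sigma=\sigma_\nu$. Define
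$$g_A=(\bar f_A^\top\kappa_A\bar f_A)^{1/2},\qquad q=\mathbb E_\nu\sum_Ac_A\,\mu(A)\,g_A^2 .$$
The matrices $\kappa_x$ and $\kappa_A$ are positive semidefinite with entries in $[0,1]$. Splitting a zero-sum vector $v$ into its positive and negative parts therefore gives $v^\top\kappa_Av\le2(\|v\|_1/2)^2$. Consequently, $\xi_i^\top\kappa_A\xi_i\le2$ and $q\le2\,\mathrm{err}^2$.

*Reduction to $q$.* Let $|v|_x=\max_{1\le j\le2^J}|v(\{\pi_x\le j2^{-J}\})|$. Rounding $\delta$ up to this grid gives
$$|\Delta(p^*_x,\pi_x)-\Delta(\hat p_x,\pi_x)|\le|f_x|_x+1/n.$$
Each set $\{1,\dots,j\}$ is a disjoint union of at most $J+1$ dyadic blocks. By Cauchy–Schwarz, $|v|_x^2\le(J+1)^2v^\top\kappa_xv$. Also, $|v|_x\le\|v\|_1/2$ for zero-sum $v$. Apply the first bound to $\bar f_{A(x)}$ and the second to $f_x-\bar f_{A(x)}$. With Jensen's inequality,
$$\int|f_x|_x\,d\mu\le b_\nu(p^*)+b_\nu(\hat p)+(J+1)\,\mathbb E_\nu\sum_A\mu(A)g_A.$$
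The weights satisfy $\sum_A\mu(A)/c_A\le\sum_A\big(\mu(A)+\mu(A)^{2/3}/S(\mathcal A)\big)=2$. Another application of Cauchy–Schwarz yields
$$|\mathrm{Inv}(\pi,p^*)-\mathrm{Inv}(\pi,\hat p)|\le\bar b+b_\nu(\hat p)+(J+1)\sqrt{2q}+1/n.\tag4$$

*Estimation of $q$.* Let $H$ be the summand of $U$ for the pair $(1,2)$. Then $\mathbb EH=q$. Since $|\xi_1^\top\kappa_A\xi_2|\le2$,
$$\mathbb EH^2\le4\,\mathbb E_\nu\sum_Ac_A^2\le4\,\mathbb E_\nu S(\mathcal A)^3\le4n^2\sigma^4.$$
Moreover, $\mathbb E[H\mid X_1,Y_1]=\mathbb E_\nu\,c_A\,\xi_1^\top\kappa_A\bar f_A$ with $A=A(X_1)$. As $c_A\le1$, its second moment is at most $2q$. The variance formula for U-statistics and $\sigma^2\ge1/n$ give
$$\operatorname{Var}U\le\frac4n\cdot2q+\frac4{n^2}\,\mathbb EH^2\le8q\sigma^2+16\sigma^4.$$
By Chebyshev's inequality, $|U-q|\le q/2+8\sigma^2/\beta$ with probability at least $1-\beta$. On this event,
$$2q\le4U+32\sigma^2/\beta\le12\,\mathrm{err}^2+64\sigma^2/\beta.$$
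The left inequality and (4) prove the first claim. The right inequality and $b_\nu(\hat p)\le\bar b+2\,\mathrm{err}$ prove the second. ∎

### A.2 Proof of Theorem 4

We first find a good clustering for a single pseudometric, and then apply the minimax theorem. This takes three lemmas:

1. Separation
2. Local scale
3. Greedy clustering

**Definition (Separability).** Let $L\ge1$. A pseudometric $d\le1$ on $\mathcal X$ is *$L$-separable* if there is a function $s(V)\ge\operatorname{diam}_d(V)$ with $\mathbb E_Ws(V)\le\alpha$ and, for each $t\in(0,1)$, a random partition $\mathcal R_t$ such that

- $\mathcal R_t$ splits each $V$ with probability at most $L\,s(V)/t$;
- any two points at distance more than $t$ share a cell with probability at most $n^{-2}$.

Let $\mathcal D$ be the set of pseudometrics $d(x,z)=\Pr(\mathcal R\text{ splits }\{x,z\})$, where $\mathcal R$ ranges over random partitions that split an independent $V\sim W$ with probability at most $\alpha$. This set is compact and convex.

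**Lemma 7 (Separation).** Every $d\in\mathcal D$ is $(2\ln n)$-separable. For every $\alpha$-consistent $p$, some $d\in\mathcal D$ satisfies $\mathrm{TV}(p_x,p_z)\le2d(x,z)$ for all $x,z$.

*Proof.* Let $L=2\ln n$ and $s(V)=\Pr(\mathcal R\text{ splits }V)$. Let $\mathcal R_t$ be the common refinement of a Poisson number of independent copies of $\mathcal R$, with mean $L/t$. It leaves $V$ unsplit with probability $e^{-Ls(V)/t}$. Both required properties follow, the second by taking $V=\{x,z\}$.

Given $p$, draw a Poisson process on $\mathcal Y\times[0,1]$ with intensity $1/2$. Partition $\mathcal X$ according to the indicators $\mathbf 1\{p_x(y)>u\}$ of its points $(y,u)$. A set $V$ is split with probability $1-e^{-\mathrm{osc}_p(V)}\le\min\{1,\mathrm{osc}_p(V)\}$, so the resulting $d$ lies in $\mathcal D$. Finally, $1-e^{-v}\ge v/2$ on $[0,1]$. ∎

Fix an $L$-separable $d$ and a number $\psi\ge\Psi$. Let $N(x,t)$ denote the closed ball of radius $t$ around $x$, and set
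$$\theta=\frac{L^3}{n^2\psi},\qquad r(x)=\min\Big\{1,\ \min\{t>0:\ t^3\mu(N(x,t))\ge\theta\}\Big\}.$$
The inner minimum exists by right-continuity and is positive. The function $r$ is 1-Lipschitz, since $N(x,t)\subseteq N(z,t+d(x,z))$.

**Lemma 8 (Local scale).** The average $M=\int r\,d\mu$ is at most $18L\psi$.

*Proof.* We build a competitor in (1). Draw $u$ uniformly from $[0,1]$, and let $h(x)$ be the largest element of $2^{u+\mathbb Z}$ strictly below $r(x)$. Put $x$ and $z$ in the same piece if $h(x)=h(z)$ and they share a cell of $\mathcal R_{h(x)}$. This defines a random weighted partition $(\mathcal B,h)$. Since $h\ge r/2$, it always satisfies $\sum_Bh_B\mu(B)\ge M/2$.

Given $u$, the piece containing $x$ has expected mass at most $\mu(N(x,h(x)))+n^{-2}$. Since $h(x)<r(x)$, the first term is below $\theta/h(x)^3$. Multiplying by $h(x)^4$ and integrating gives
$$\mathbb E\sum_Bh_B^4\mu(B)^2\le\theta M+n^{-2}.\tag5$$

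Next fix $V$, and let $r_+$ and $r_-$ be the extreme values of $r$ on $V$. There are two ways to split $V$.

- The function $h$ is not constant on $V$. This has probability at most $\min\{1,\log_2(r_+/r_-)\}\le2(1-r_-/r_+)$. Its expected contribution to the cut is at most $2(r_+-r_-)\le2s(V)$.
- The function $h$ equals some $t$ on $V$, and $\mathcal R_t$ splits $V$. The expected contribution is at most $t\cdot Ls(V)/t$.

Therefore
$$\mathbb E\,\mathrm{cut}(\mathcal B,h)\le(L+2)\alpha.\tag6$$

By Markov's inequality, some realization satisfies both (5) and (6) with the right-hand sides tripled. Dividing its weights by
$$\lambda=\max\{3(L+2),\ (3n^2\theta M+3)^{1/4}\}$$
makes it feasible in (1). Hence $M\le2\lambda\psi$. If the second entry attained the maximum, we would have $\lambda^4\le6L^3\lambda+3\le9L^3\lambda$, contradicting $\lambda>3L$. Thus $\lambda=3(L+2)\le9L$. ∎

For a partition $\mathcal A$, write $\mathrm{cost}(\mathcal A,d)=\mathbb E\,d(X,X')$, with $X$ and $X'$ as in Section 4.1.

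**Lemma 9 (Greedy clustering).** There is a partition $\mathcal A$ with $\mathrm{cost}(\mathcal A,d)\le72L\psi$ and $S(\mathcal A)\le54(n\psi^2)^{2/3}$. It can be computed from $d,\mu$ and $\theta$ in polynomial time.

*Proof.* If $r\equiv1$, then $M=1$. The trivial partition works by Lemma 8 and $n\psi^2\ge1$.

Otherwise, process the points with $r(x)<1$ in order of increasing $r$. Make $x$ a center if all earlier centers are at distance more than $2r(x)$. Assign each point $x\in\mathcal X$ to a nearest center $z(x)$.

Then $d(x,z(x))\le2r(x)$. For $r(x)<1$ this holds by construction, and for $r(x)=1$ it holds because $d\le1$. The triangle inequality gives $\mathrm{cost}(\mathcal A,d)\le4M\le72L\psi$.

Distinct centers $z,z'$ satisfy $d(z,z')>2\max\{r(z),r(z')\}$. The cluster of $z$ therefore contains $N(z,r(z))$, and its mass is at least $\theta/r(z)^3$. By the Lipschitz property, $r(z(x))\le3r(x)$. Hence
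$$S(\mathcal A)=\int\mu(A(x))^{-1/3}d\mu\le3M\theta^{-1/3}\le54(n\psi^2)^{2/3}.\qquad∎$$

*Proof of Theorem 4.* Take $\psi=\Psi$ and $L=2\ln n$. Consider the game in which one player chooses $d\in\mathcal D$ and the other chooses a partition with $S(\mathcal A)\le54(n\Psi^2)^{2/3}$. The payoff $\mathrm{cost}(\mathcal A,d)$ is linear in $d$.

By Lemmas 7 and 9, every $d$ has a response of cost at most $72L\Psi$. The minimax theorem gives a mixed strategy $\nu$ with the same guarantee against all $d\in\mathcal D$. By Lemma 7, $b_\nu(p)\le144L\Psi$ for every $\alpha$-consistent $p$. Finally, $\sigma_\nu\le54^{3/4}\Psi\le20\Psi$. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

Name two of the classes $+1$ and $-1$. For $f:\mathcal X\to[-1,1]$, let $p^f_x(\pm1)=(1\pm f(x))/2$, and let $P_f$ be the law of the calibration sample. The teacher is $\hat p=p^0$, so $\mathrm{Size}(\hat\pi)=3/2$.

For a random $f$ with independent copy $f'$, expanding the squared likelihood ratio gives
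$$1+\chi^2(\mathbb EP_f\,\|\,P_0)=\mathbb E\Big(1+\int ff'\,d\mu\Big)^n.\tag7$$
Recall also that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Let $\mathcal E$ be the event that the output satisfies $\mathrm{Size}(\pi)\le3/2+\varepsilon$ and $\mathrm{Inv}(\pi,p^0)\le\varepsilon$.

**Lemma 10 (Hidden signs).** Let $f$ be random, with $|f|=a$ deterministic and $p^f$ always $\alpha$-consistent. Suppose that, wherever $a(x)>0$, the sign of $f(x)$ is uniform, and the law of the sample given either sign is within total variation $0.1$ of $P_0$. Then every $\varepsilon$-valid calibrator with $P_0(\mathcal E)\ge0.7$ has $\varepsilon\ge\frac1{60}\int a\,d\mu$.

*Proof.* Write $\bar a=\int a\,d\mu$, and assume $\bar a>0$. Let $y(x)\in\{\pm1\}$ be the class of smaller possibility, and let $u(x)=\pi_x(y(x))$. Then $\sum_y\pi_x(y)\ge1+u(x)$ and $\Delta(p,\pi_x)\ge(p(y(x))-u(x))_+$.

On $\mathcal E$, both $\int(u-\frac12)\,d\mu$ and $\int(\frac12-u)_+\,d\mu$ are thus at most $\varepsilon$. It follows that $\int(u-\frac12)_+\,d\mu\le2\varepsilon$, and so
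$$\mathrm{Inv}(\pi,p^f)\ge Z/2-2\varepsilon,\qquad Z=\mathbf 1_{\mathcal E}\int a(x)\,\mathbf 1\{\operatorname{sign}f(x)=y(x)\}\,d\mu .$$
Under the joint law of $f$ and the sample, each $x$ with $a(x)>0$ satisfies
$$\Pr\big(\mathcal E,\ \operatorname{sign}f(x)=y(x)\big)\ge\tfrac12\sum_{y=\pm1}\big(P_0(\mathcal E,\,y(x)=y)-0.1\big)\ge\tfrac14.$$
Thus $\mathbb EZ\ge\bar a/4$. Since $Z\le\bar a$, we get $\Pr(Z\ge\bar a/10)\ge1/6$. This exceeds the permitted failure probability $0.1$, so $\bar a/20-2\varepsilon\le\varepsilon$. ∎

*Proof of Theorem 1.* For the **upper bound**, run Algorithm 1 on $\hat\pi$ with $\beta=0.1$, taking $\nu$ and $\bar b$ from Theorem 4. Return $\hat\pi$ if $\hat\tau\le\varepsilon$, and the vacuous labeling $\pi\equiv1$ otherwise. By Theorem 3, this is $\varepsilon$-valid. If $p^*=\hat p$ and $\varepsilon\ge C\log n\cdot\Psi$, it returns $\hat\pi$ with probability at least $0.9$.

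For the **lower bound**, note that a valid and efficient calibrator has $P_0(\mathcal E)\ge0.8$. Take a maximizer of (1), and let $f=\omega_Bh_B/6$ on $B$, with independent uniform signs $\omega_B$. The cut constraint makes $p^f$ $\alpha$-consistent.

The second constraint implies $n\mu(B)h_B^2\le1$ for each $B$. Condition on one sign, and use $1+v\le e^v$ and $\cosh v\le e^{v^2/2}$ in (7). This gives
$$1+\chi^2\le\exp\Big(\frac1{36}+\frac1{2\cdot36^2}\Big)<1.04.$$
Lemma 10 applies and yields $\varepsilon\ge\Psi/360$.

For **sharpness**, take the uniform distribution on $\{\pm1\}^D$ with $D=25\cdot2^n$. Let $V$ be a random edge and $\alpha=1/D$. Let $f(x)=\pm x_j$, with a uniform sign and coordinate. Then $p^f$ is $\alpha$-consistent. Given its value at one point, $f$ is uniform over $D$ orthonormal functions. So (7) gives $\chi^2\le2^n/D=0.04$, and Lemma 10 gives $R_n(\alpha)\ge1/60$.

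On the other hand, the edge-isoperimetric inequality of the cube (Harper, 1964) states that $\partial B\ge\frac2D\mu(B)\log_2\frac1{\mu(B)}$. Pieces of mass at most $1/n$ therefore contribute at most $1/\log_2n$ to (1). There are at most $n$ other pieces, and by (2) they contribute at most $n^{-1/4}$. Hence $\Psi\le C/\log n$. ∎

*Proof of Corollary 2.* In a maximizer of (1), set the weight to zero on all pieces with $m\mu(B)h_B^2>1$. Summing over these pieces, the loss is
$$\sum h_B\mu(B)\le\Big(\sum h_B^2\mu(B)\Big)^{1/2}\le\Big(m\sum h_B^4\mu(B)^2\Big)^{1/2}\le\frac{\sqrt m}n\le\frac\Psi2.$$
Draw $f=\omega_Bh_B/6$ as before, and fix all signs except $\omega_B$. Each of the two resulting laws of $m$ observations has $\chi^2$-divergence at most $e^{1/36}-1$ from the law with $f=0$ on $B$. They are thus within total variation $0.2$ of each other.

At $x\in B$, the two truths are at distance $h_B/6$. The average error at $x$ is therefore at least $\frac12\cdot0.8\cdot h_B/6=h_B/15$. Integrating gives $\Psi/30$. ∎

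### A.4 Proof of Proposition 5

Pool the calibration instances with the unlabeled ones, and let $\hat\mu$ be the empirical distribution of the pool. The pool has at least $Cn^2$ members. Up to a coupling error of $0.01$, we may thus regard the calibration sample as drawn independently from $\hat\mu$ and $p^*$. Below, hats denote quantities computed under $\hat\mu$.

Let $\mathcal F'$ contain the members of $\mathcal F$ that are $2\alpha$-consistent on the sampled view sets. By Chernoff bounds, with probability $0.99$, it contains $p^*$ and all its members are $4\alpha$-consistent.

Let $\nu$ be the clustering of Theorem 4 for $\mu$, $W$ and $4\alpha$. Rescaling weights shows that $\Psi_n(4\alpha)\le4\Psi$. For $p\in\mathcal F$, put $\phi_p(x)=\mathbb E_\nu\mathrm{TV}(p_x,\bar p_{A(x)})$, where $\bar p_A$ is the $\mu$-average of $p$ on $A$. Convexity and the triangle inequality give
$$\int\phi_p\,d\mu\le b_\nu(p),\qquad\hat b_\nu(p)\le2\int\phi_p\,d\hat\mu.$$
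By Hoeffding's inequality, with probability $0.99$, the averages under $\mu$ and $\hat\mu$ differ by at most $n^{-1/2}$ for every $\phi_p$, for $\Delta(p^*_x,\pi_x)$ and for $\Delta(\hat p_x,\pi_x)$.

By concavity, $\hat S(\mathcal A)$ has expectation at most $S(\mathcal A)$. Markov's inequality gives, with probability $0.98$, both $\mathbb E_\nu\hat S\le100\,\mathbb E_\nu S$ and $\widehat{\mathrm{err}}\le10\,\mathrm{err}$. Conditioning $\nu$ on $\hat S\le200\,\mathbb E_\nu S$ at most doubles every bias. So some random clustering $\nu'$ satisfies
$$\max_{p\in\mathcal F'}\hat b_{\nu'}(p)+\log n\cdot\hat\sigma_{\nu'}\le C\log n\cdot\Psi.$$
The left side depends only on $\hat\mu$ and $\mathcal F'$. Minimize it over $\nu'$, and take its first term as $\bar b$. Run Algorithm 1 under $\hat\mu$ with $\beta=0.05$, and add $2n^{-1/2}$ to the result. Theorem 3 gives the claim, and the failure probabilities sum to $0.1$. ∎

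### A.5 Complexity

*Proof of Theorem 6(a).* Let $\mathcal M$ be the set of all pseudometrics $d\le1$ with $\mathbb E_W\operatorname{diam}_d(V)\le\alpha$. It has a linear description of polynomial size, with one auxiliary variable per view set. It contains $(x,z)\mapsto\mathrm{TV}(p_x,p_z)$ for every $\alpha$-consistent $p$. For any $\nu$, a linear program therefore gives a valid bias bound $\bar b=\max_{d\in\mathcal M}\mathbb E_\nu\mathrm{cost}(\mathcal A,d)$.

For each $t>0$, every pseudometric on $\mathcal X$ has a random partition into cells of diameter at most $t$ that splits any ball of radius $v$ with probability at most $C\log(2|\mathcal X|)\,v/t$ (Bartal, 1996; Fakcharoenphol et al., 2004). Hence every $d\in\mathcal M$ is $L$-separable with $L=C\log(2|\mathcal X|)$.

Suppose $\psi\in[\Psi,2\Psi]$. Run projected online gradient ascent over $\mathcal M$, answering each iterate $d_i$ with the partition $\mathcal A_i$ of Lemma 9. The gradients are probability vectors, and $\mathcal M$ has Euclidean diameter at most $|\mathcal X|$. After $T$ steps, the regret bound of Zinkevich (2003) gives
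$$\max_{d\in\mathcal M}\frac1T\sum_{i\le T}\mathrm{cost}(\mathcal A_i,d)\le72L\psi+C|\mathcal X|/\sqrt T.$$
Take $T=n|\mathcal X|^2$, and let $\nu$ be uniform on the $\mathcal A_i$. Then $\bar b\le CL\Psi$ and $\sigma_\nu\le40\Psi$. Each projection is a convex quadratic program, and rounding its argument to polynomially many bits changes the regret negligibly.

Since $\Psi$ is unknown, try all powers of two $\psi\in[n^{-1/2},1]$, and keep the clustering with the smallest $\bar b+\log n\cdot\sigma_\nu$. This uses no labels. Then proceed as in the upper bound of Theorem 1. ∎

*Proof of Theorem 6(b).* For a weighted graph, let $\mu$ be its stationary distribution and $(x,x')$ a random oriented edge. Put $e(B)=\Pr(x\in B,\,x'\notin B)$. We use Theorem 3.5 of Raghavendra, Steurer and Tulsiani (2012). Under the Small-Set Expansion Hypothesis, for all small $\eta>0$, all $k\in\mathbb N$ and all $\gamma>0$, it is NP-hard to distinguish the following cases.

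- **Yes:** The vertices can be partitioned into $k$ sets of mass $1/k$, each with $e(B)\le2\eta\,\mu(B)$.
- **No:** Every set satisfies $e(B)\ge\Pr(G\ge t,\,G'<t)-\gamma$. Here $G,G'$ are standard Gaussians with correlation $1-\eta/2$, and $\Pr(G\ge t)=\mu(B)$.

Choose $\eta=\gamma=1/n$, $k=n^2$ and $V=\{x,x'\}$.

In the Yes case, the given partition with unit weights is feasible in (1), so $\Psi=1$. By Lemma 10 and the construction in the lower bound of Theorem 1, every $\frac1{400}$-valid calibrator has $P_0(\mathcal E)<0.7$.

In the No case, we use the rotation argument of Kindler and O'Donnell (2012). Since $\arccos(1-\eta/2)\ge\sqrt\eta$, two independent Gaussians can be joined by a chain of at most $3/\sqrt\eta$ steps, each with correlation at least $1-\eta/2$. A union bound and monotonicity in the correlation give
$$e(B)\ge\tfrac13\sqrt\eta\,\mu(B)(1-\mu(B))-\eta.$$
Integrate this over the level sets of $x\mapsto p_x(+1)$. For the clustering $\nu$ with a single cluster, every $\alpha$-consistent $p$ then has
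$$b_\nu(p)\le3(\alpha+2\eta)/\sqrt\eta=12/\sqrt n.$$

For any $\alpha$-consistent teacher, return $\hat\pi$ if the mean residual of class $+1$ has absolute value at most $4/\sqrt n$. Otherwise, return the vacuous labeling. By Chebyshev's inequality, this mean is within $4/\sqrt n$ of its expectation with probability at least $15/16$. On that event, a correct teacher is accepted, and acceptance implies
$$\mathrm{Inv}(\hat\pi,p^*)\le\int\mathrm{TV}(p^*_x,\hat p_x)\,d\mu\le(8+12+12)/\sqrt n.$$
Thus $R_n(\alpha)\le32/\sqrt n$, and a calibrator as in the statement has $P_0(\mathcal E)\ge0.8$.

Samples from $P_0$ can be generated from the graph, and $\mathcal E$ can be checked in polynomial time. Estimating $P_0(\mathcal E)$ by repetition would distinguish the two cases, giving $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
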